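\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polar}{polar}

\title{The Depth Horizon of Neural Low-Degree Filtering:\\
An Exponential Advantage of Backward Feature Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a deep hierarchy can be learned one layer at a time is a basic question in the theory of feature learning. Neural Low-Degree Filtering (Neural LoFi) suggests that it can, provided each level is spectrally visible from the level below. We show that this condition is not sufficient at large depth, and we determine how much is gained by correcting earlier layers. Our teachers are dense networks of arbitrary depth $L$, with Gaussian inputs in dimension $d$ and a noisy scalar label. At every layer, the weights are exact eigenvectors of the label-weighted moment operator. Nevertheless, once its first filter compresses the input, Neural LoFi with $n\ge\poly(d,L)$ samples captures at most $\frac12\log_2 n+O(\log(dL))$ layers, whatever its widths, activation and depth. In contrast, the spectral step interleaved with gradient descent on the layers already built recovers all $L$ layers in polynomial time, for all unitary weights and generic readouts. Stopping the corrections at depth $k$ costs $4^{L-k}$ samples up to polynomial factors, with a matching lower bound for correlational queries. Within the teacher's architecture, no layer can be exempted from correction.
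\end{abstract}

\section{Introduction}

Backpropagation changes all the layers of a network together. Yet much of what can be proved about hierarchical learning concerns procedures that fit one layer, freeze it, and move on \cite{nichani,rhm,daniely,rwl}. Such procedures can work well in practice \cite{belilovsky}, and they reduce a deep problem to a sequence of shallow ones. Dandi et al.\ \cite{lofi} distilled them into \emph{Neural Low-Degree Filtering} (Neural LoFi), in which each layer diagonalizes the label-weighted second moment of the representation below it. They proposed a principle of \emph{low-degree compositionality}: a hierarchy should be efficiently learnable when every level produces a detectable eigenvalue of this operator. Their emergence criterion treats the preceding representation as fixed, and they leave open both the long-time behavior of the recursion and the role of backward feature correction. These two problems meet in one question:

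\emph{If every level of a hierarchy is visible from the level below, is one forward pass enough? If not, how much is gained by going back?}

Known advantages of joint training come from a defect of the forward statistic. Either it misses a feature \cite{backlofi,barak}, or it is biased by the higher levels of the target \cite{azl}. These results do not address targets for which the forward statistic is exactly right. On the positive side, the layerwise guarantees at large depth in \cite{rhm,daniely,rwl} concern discrete hierarchies, where small errors can be removed. With continuous weights, a frozen layer passes its estimation error to every layer above it.

We answer the question in a model that is exactly solvable at every width and depth. Each hidden representation is exactly Gaussian, each layer contributes equally to the label, and each population LoFi operator reveals its layer without bias. With infinite data, one forward pass recovers the whole network.

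Two lessons follow. First, one-pass learning has a \emph{depth horizon} that is logarithmic in the sample size. The first filter is accurate to about $n^{-1/2}$. What it discards acts as input noise, and each layer of the teacher doubles that noise. After about $\frac12\log_2 n$ layers, no computation on the filtered input can follow the teacher. We prove this for the algorithm of \cite{lofi} as it is written, with finite samples and exact arithmetic, whenever its first filter is a bottleneck.

Second, backward correction removes the horizon. Each new layer supplies the information needed to double the accuracy of all the earlier ones, and gradient descent extracts it. Polynomially many noisy samples then determine the first layer to accuracy $2^{-L}$. The two regimes are joined by a sharp trade-off:
\begin{center}
\emph{Each additional level for which the earlier layers remain trainable\\ divides the cost of learning by four.}
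\end{center}
The statement holds up to an overall polynomial factor. To our knowledge, it is the first separation between forward-only and backward-corrected learning that is exponential in the depth and comes with matching upper and lower bounds.

Section~\ref{sec:model} introduces the model and the algorithm. Section~\ref{sec:lessons} states the three theorems and discusses related work. Complete proofs are in the appendices.

\section{A solvable model of arbitrary depth}\label{sec:model}

\subsection{Setup and exact spectral structure}

We identify $\C^m$ with $\R^{2m}$ through $\langle v,w\rangle=\re v^\dagger w$, and write $v\otimes v$ for the real operator $w\mapsto\langle v,w\rangle v$. A standard Gaussian vector in $\C^m$ has independent $\mathcal N(0,\frac12)$ real coordinates. Euclidean and operator norms are written $\|\cdot\|$, the $L^2$ norm of a random variable is $\|\cdot\|_2$, and $C$ denotes absolute constants.

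The nonlinearity keeps the modulus of each coordinate and doubles its phase: $\sigma(z)=z^2/|z|$, with $\sigma(0)=0$. Fix $d\ge r\ge1$. A \emph{network} of depth $\ell$ is a list $\theta=(W_j,a_j)_{j\le\ell}$, where $a_j\in\C^r$, the matrix $W_1\in\C^{r\times d}$ has orthonormal rows, and $W_2,\dots,W_\ell\in\C^{r\times r}$ are unitary. It computes
\begin{equation}
h_0=x,\qquad u_j=W_jh_{j-1},\qquad h_j=\sigma(u_j),\qquad F_j=a_j^\top h_j,\qquad f_j=\re F_j,
\end{equation}
and outputs $\sum_{j\le \ell}f_j$. A \emph{teacher} is a network of depth $L$ with $\|a_j\|=1$ for all $j$. The learner sees independent copies of $(x,y)$, where $x$ is standard Gaussian in $\C^d$ and
\begin{equation}
y=f(x)+\xi,\qquad f=f_1+\dots+f_L,\qquad \xi\sim\mathcal N(0,1)\text{ independent of }x.
\end{equation}
We write $f_{\le\ell}=f_1+\dots+f_\ell$ and put hats on the learner's quantities.

\begin{proposition}[Every layer is visible]\label{prop:exact}
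In any network, $u_\ell$ and $h_\ell$ are standard Gaussian, and the $f_\ell$ are centered and orthogonal, with variances $\|a_\ell\|^2/2$. The operator $C_\ell=\E[y\,h_{\ell-1}\otimes h_{\ell-1}]$ satisfies
\[
\langle v,C_\ell v\rangle=c_\sigma\re\sum_{p=1}^r a_{\ell p}(W_\ell v)_p^2,\qquad c_\sigma=\frac{3\sqrt\pi}{16}.
\]
Thus, if $a_\ell$ has nonnegative entries, $W_\ell^\dagger e_p$ and $\ii W_\ell^\dagger e_p$ are eigenvectors with eigenvalues $c_\sigma a_{\ell p}$ and $-c_\sigma a_{\ell p}$, and $C_\ell$ vanishes on $\ker W_\ell$.
\end{proposition}

Neurons can be permuted and their phases rotated. Precisely, let each $G_j$ be a permutation matrix times a diagonal unitary matrix, let $G_j^{(2)}$ be its entrywise square, and set $G_0=I$. The substitution
\begin{equation}\label{eq:sym}
W_j\mapsto G_jW_j\big(G_{j-1}^{(2)}\big)^\dagger,\qquad a_j\mapsto\overline{G_j^{(2)}}\,a_j
\end{equation}
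preserves every $F_j$. In particular, any readout can be made nonnegative and decreasing. We write $\cO_\ell$ for the compact orbit of the teacher's first $\ell$ layers, and call its elements \emph{representatives}.

We need the readouts to distinguish the neurons and to respond to changes in the weights. Let $J_{j\ell}$ be the real Jacobian of $h_\ell$ with respect to $u_j$. The \emph{elementary perturbations} of layer $j$ are the random vectors
\[
w=\omega\,u_{jq}\,e_p-\bar\omega\,u_{jp}\,e_q\qquad(p<q,\ |\omega|=1).
\]
For $j=1$ we also include $w=\zeta e_p$, where $\zeta$ is a standard complex Gaussian independent of $u_1$.

\begin{definition}
A teacher is \emph{$\gamma$-regular}, for $0<\gamma\le1$, if the following hold for all $j\le\ell\le L$.
\begin{enumerate}
\item[(R1)] The numbers $0,|a_{\ell1}|,\dots,|a_{\ell r}|$ are at pairwise distance at least $\gamma$.
\item[(R2)] $\|a_\ell^\top J_{j\ell}w\|_2\ge\gamma\,2^{\ell-j}$ for every elementary perturbation $w$ of layer $j$.
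\end{enumerate}
\end{definition}

Regularity is invariant under \eqref{eq:sym} and does not involve $W_1$. It also excludes no choice of the other weights.

\begin{proposition}[Generic readouts are regular]\label{prop:generic}
Fix any $W_1,\dots,W_L$ and draw each $a_\ell$ uniformly from the unit sphere of $\C^r$. The teacher is $\gamma$-regular with probability at least $1-50L^2r^5\gamma$.
\end{proposition}

We may therefore think of $1/\gamma$ as polynomial. Given the teacher's representation $h_{\ell-1}$, all $2r$ features of layer $\ell$ have eigenvalues of size at least $c_\sigma\gamma$, in a space of dimension at most $2d$. The emergence criterion of \cite{lofi} is then met at every layer with polynomially many samples.

\subsection{Low-degree filtering with backward correction}

For a parameter direction $V=(V_j,b_j)_{j\le\ell}$ and a network $\hat\theta$ of depth $\ell$, define
\begin{equation}\label{eq:norm}
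|V|_\ell^2=\sum_{j\le\ell}\big(4^{\ell-j}\|V_j\|_F^2+\|b_j\|^2\big),\qquad
\dist_\ell(\hat\theta)=\min_{\theta\in\cO_\ell}|\hat\theta-\theta|_\ell .
\end{equation}
The direction $V$ is \emph{tangent} at $\hat\theta$ if every $V_j\hat W_j^\dagger$ is skew-Hermitian. Let $G$ be the gradient of the square loss $\frac12\E(y-\hat f)^2$ on the tangent space, for the metric \eqref{eq:norm}. A step $-\eta G$ is a projected backpropagation step, with learning rate $\eta4^{j-\ell}$ for $\hat W_j$ and $\eta$ for the readouts. We write $\polar(Y)$ for a matrix with orthonormal rows that is nearest to $Y$ in Frobenius norm.

\begin{algorithm}[h]
\caption{Low-degree filtering, corrected up to depth $k$}\label{alg}
\begin{algorithmic}[1]
\Require width $r$, depth $L$, $k\in\{0,\dots,L\}$, step size $\eta$, number of steps $T$
\For{$\ell=1,\dots,L$}
\State Compute a symmetric estimate $\hat C$ of $\E[y\,\hat h_{\ell-1}\otimes\hat h_{\ell-1}]$, where $\hat h_0=x$. \Comment{Filter}
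\State Take its $r$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, with unit eigenvectors $v_1,\dots,v_r$.
\State Append the layer $\hat W_\ell=\polar([v_1,\dots,v_r]^\dagger)$, $\hat a_\ell=(\lambda_p/c_\sigma)_{p\le r}$.
\If{$\ell\le k$} \Comment{Correct}
\State Repeat $T$ times: estimate $G$ by $\hat G$, set $\hat\theta\gets\hat\theta-\eta\hat G$, and apply $\polar$ to each $\hat W_j$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

For $k=0$, Algorithm~\ref{alg} is a forward LoFi pass in the teacher's architecture. It uses the spectral filter of \cite{lofi}, but lifts by $\sigma$ instead of random features and reads out from every layer. For $k=L$, no layer is ever frozen.

We call the estimates \emph{$\tau$-accurate} if the error is at most $\tau$ in each real entry of $\hat C$, and in each coordinate of $\hat G$ in a $|\cdot|_\ell$-orthonormal basis of the tangent space.

\section{Lessons: the depth horizon and how to cross it}\label{sec:lessons}

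Throughout, $\Lambda=C_0(dL)^3$ for a sufficiently large absolute constant $C_0$.

\subsection{Backward correction makes every depth learnable}

\begin{theorem}[Recovery of all layers]\label{thm:upper}
Let the teacher be $\gamma$-regular, let $0\le k\le L$ and $\varepsilon,\delta\in(0,1)$, and set
\[
\tau=2^{k-L}\varepsilon\gamma^5\Lambda^{-8},\qquad \eta=\Lambda^{-2},\qquad T=\lceil64\Lambda^2\gamma^{-2}\log(1/\tau)\rceil .
\]
If all estimates are $\tau$-accurate, the output of Algorithm~\ref{alg} satisfies, for some representative of the teacher,
\[
\|\hat f-f\|_2\le\varepsilon,\qquad \|\hat W_j-W_j\|_F\le2^{j-L}\varepsilon,\qquad\|\hat a_j-a_j\|\le\varepsilon\qquad(j\le L).
\]
With averages over fresh minibatches, this holds with probability at least $1-\delta$ using a total of
\[
n=4^{L-k}\poly(d,L,1/\gamma,1/\varepsilon,1/\delta)
\]
samples and $n\poly(d,L)$ operations. For $k=L$, both are polynomial.
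\end{theorem}

Operations are counted in real arithmetic, with matrix decompositions at their usual polynomial cost.

The proof shows that, in the norm \eqref{eq:norm}, the loss is well conditioned within inverse polynomial distance of the teacher. This region is exponentially thin in the original coordinates. However, adding a layer at most doubles the distance of the existing ones, so the algorithm can stay inside the region as it narrows. For the uncorrected layers, a sign symmetry cancels the first-order effect of earlier errors on the next LoFi operator. Errors therefore grow by a factor close to $2$ per layer, where a direct perturbation bound would give a polynomial factor.

\subsection{One forward pass reaches logarithmic depth}

Our lower bounds place no restriction on what happens after a representation has been frozen. For a map $g$ defined on the input space, let
\[
\cR(g)=\inf_\varphi\E\big(f(x)-\varphi(g(x))\big)^2
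\]
be the excess risk of the best measurable predictor built on $g$. The zero predictor has excess risk $L/2$, and each layer accounts for $1/2$ of it.

\begin{definition}
Let $d\ge3r$. A \emph{bottleneck of complexity $N$} is a map $g$ on $\C^d$ with at most $2d-6r$ real outputs that is real-affine on each cell of a finite partition into convex sets, at most $N$ of which meet any line.
\end{definition}

A linear filter has $N=1$. A ReLU network with $q$ hidden layers of width $p$ has $N\le(p+1)^q$, since each layer cuts an interval into at most $p+1$ pieces.

To cover general greedy rules we use correlational statistical queries \cite{kearns,bf}. The learner submits a real function $\psi\in L^2$ and receives a number within $\tau\le1$ of $\E[y\psi(x)]$. As usual, $\tau^{-2}$ plays the role of the sample size. The number of queries, their adaptivity and the computation time are unlimited. Label-weighted moments and gradients of the square loss can be computed in this model.

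A function $\psi$ has \emph{frequency} $\nu\in\mathbb Z$ if $\psi(e^{\ii\phi}x)=e^{\ii\nu\phi}\psi(x)$. Let $\Pi_\nu$ be the orthogonal projection onto such functions. A query has \emph{bandwidth} at most $K\ge1$ if
\[
\|\Pi_\nu\psi\|_2\le K/\nu\qquad\text{for all }\nu\ge1 .
\]
Examples are unit-norm polynomials of degree at most $K$, and $(K/\sqrt d)$-Lipschitz functions. Up to stage $k$, the queries of Algorithm~\ref{alg} have norm at most $\Lambda$ and frequencies of size at most $2^k$, hence bandwidth at most $\Lambda2^k$.

\begin{theorem}[Depth horizon]\label{thm:lower}
Let $d\ge3r$, and fix all the teacher's parameters except $W_1$.
\begin{enumerate}
\item[(i)] \textbf{Finite samples.} Let $W_1$ be uniformly distributed and let $n\ge Cd^4L$. Let $g$ be a bottleneck of complexity $N$, chosen by any possibly randomized rule from the moments $\frac1n\sum_\mu y_\mu x_\mu$ and $\frac1n\sum_\mu y_\mu\,x_\mu\otimes x_\mu$. Then
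\[
\E\,\cR(g)\ge\tfrac12\big[L-\log_2(N\sqrt n)-C\log(dL)\big].
\]
\item[(ii)] \textbf{Any greedy rule.} Let $g$ be a bottleneck of complexity $N$, chosen using queries of bandwidth at most $K$ and tolerance $\tau$. For some $W_1$ and some admissible answers,
\[
\E\,\cR(g)\ge\tfrac12\big[L-\log_2(NK/\tau)-C\log(dL)\big].
\]
\end{enumerate}
\end{theorem}

Part (i) applies to Algorithm~1 of \cite{lofi} whenever its first filter discards at least $6r$ of the $2d$ real input directions. That filter is computed from the two moments above, and the final predictor sees a test input only through it. The filter is also rotation equivariant, so the bound holds for \emph{every} $W_1$. Hence, for $n\ge Cd^4L$, Neural LoFi explains a fraction $\alpha$ of the variance of $f$ only if
\[
n\ge4^{\alpha L}/\poly(d,L),
\]
for any activation, widths, later ranks and depth. Theorem~\ref{thm:upper} with $k=0$ shows that the base $4$ is optimal for this class of rules when $d\ge4r$.

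The gap is already large at logarithmic depth. For $L=\lceil M\log_2d\rceil$ the target is polynomially Lipschitz, and one pass needs $d^{2M-O(1)}$ samples. The corrected algorithm needs $d^{O(1)}$, with an exponent independent of $M$.

\subsection{The price of freezing a layer}

Let $d\ge4r$ and $1\le k\le L$. Consider learners that fix a first layer in $\C^{r\times d}$ using queries of bandwidth at most $\Lambda2^k$, as Algorithm~\ref{alg} does. Ask them to reach $\|\hat f-f\|_2\le\frac12$ on all $\gamma$-regular teachers, where $\gamma$ is small enough for such teachers to exist. By Theorems~\ref{thm:upper} and~\ref{thm:lower}(ii), the critical tolerance $\tau_k$ obeys
\begin{equation}\label{eq:law}
\frac{4^{L-k}}{\poly(d,L)}\ \le\ \tau_k^{-2}\ \le\ 4^{L-k}\poly(d,L,1/\gamma).
\end{equation}
This is the trade-off announced in the introduction.

One might hope that only the first layer needs correction, because it is the only one that reduces the dimension. The next result rules this out, even when $d=r$.

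\begin{theorem}[Every layer must be corrected]\label{thm:every}
Let $d\ge r\ge2$, $\gamma\le1/(200L^2r^5)$ and $1\le j\le L$. Suppose a learner fixes $\hat W_j$ using queries of bandwidth at most $K$ and tolerance $\tau$, with $K/\tau\le2^L/(2L)$. Then there are a $\gamma$-regular teacher and admissible answers such that, with probability at least $\frac12$, every network of depth $L$ whose $j$th weight matrix is $\hat W_j$ satisfies $\|\hat f-f\|_2>\gamma^4\Lambda^{-6}$.
\end{theorem}

Suppose that $\gamma$ and $\tau$ are inverse polynomial. To reach this inverse polynomial error, a network that is grown layer by layer must keep \emph{all} its weight matrices trainable until it has depth $L-O(\log(dL))$.

\subsection{Further related works}

\paragraph{Backward feature correction ---}
The term is due to Allen-Zhu and Li \cite{azl}. They prove that a variant of SGD learns deep quadratic networks whose levels contribute rapidly decreasing amounts to the label, and they illustrate how a lower layer trained alone can overfit the higher levels. Closest to our question is BackLoFi \cite{backlofi}, which adds a spectral backward pass to Neural LoFi. In a hierarchical multi-index model, that pass recovers directions on which the forward statistic has no signal. Barak et al.\ \cite{barak} give a parity problem with vanishing layer-by-layer gradients, on which joint training succeeds experimentally. In our model the forward statistic sees every feature without bias. The obstruction is statistical, and \eqref{eq:law} gives its rate.

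\paragraph{Layerwise guarantees ---}
Layerwise training provably learns random hierarchy models \cite{rhm}, hierarchies of labels \cite{daniely}, and hierarchical Boolean staircases \cite{rwl}. The informal chaining principle of \cite{rhm} asks for correlation with the label, a clean signal, and identifiable features. Theorem~\ref{thm:lower} shows that continuous hierarchies also require control of how errors are amplified. Spectral estimators for compositions of Hermite features are studied in \cite{tabanelli}, using a Gaussian approximation of the hidden layer. Here Gaussianity is exact at every depth.

\paragraph{Local learning and width ---}
Wu et al.\ \cite{wu} give upper bounds on error propagation in Forward-Forward training. Experiments in \cite{mansur} find that greater width narrows the gap between greedy and end-to-end training. This is consistent with the role that compression and limited width play in our lower bounds.

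\paragraph{Origins of the ingredients ---}
The nonlinearity is the second phase harmonic of Mallat, Zhang and Rochette \cite{mallat}. Unitary layers appear in \cite{arjovsky}, and frequency doubling with depth underlies the constructions of Telgarsky \cite{telgarsky}. Refining an estimate through doubled frequencies is familiar from phase estimation \cite{kitaev}, and lengthening a fit gradually is used in data assimilation for chaotic systems \cite{pires}. The comparisons of nearby teachers follow Le Cam's method.

\section{Conclusion}

We exhibited hierarchies in which every layer is visible to the LoFi operator, yet one forward pass needs $4^L$ samples up to polynomial factors. Correcting earlier layers reduces this to a polynomial, and \eqref{eq:law} describes the intermediate cases. In this model the spectral step discovers each feature, and backpropagation makes it accurate enough for the layers that will be built on it.

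The results have definite limits. The positive theorem uses Gaussian inputs, the teacher's architecture and a readout from every layer, and its polynomial is far from optimized. The lower bounds for general greedy rules are in the correlational query model. They also assume either a bottleneck or the teacher's width. Some such assumption is unavoidable when later computation is unrestricted, since a first layer that copies the input can be followed by Algorithm~\ref{alg}. It remains open whether a wide Neural LoFi that never compresses can cross the horizon. For other activations, we conjecture that the factor $4$ becomes $e^{2\lambda}$, where $\lambda$ is the top Lyapunov exponent of the hierarchy.

\appendix

\section{Structure of the model}

For $z\ne0$ and real $s,t$, the real derivative of $\sigma$ is
\[
D\sigma(z)[(s+\ii t)z]=(s+2\ii t)\sigma(z).
\]
Thus $\sigma$ is $2$-Lipschitz, and $\langle\ii\sigma(z),D\sigma(z)w\rangle=2\langle\ii z,w\rangle$. Composing with the unitary layers gives, almost surely,
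\begin{equation}\label{eq:phase}
\|h_\ell\|=\|u_j\|\le\|x\|,\qquad\|J_{j\ell}\|\le2^{\ell-j+1},\qquad
\langle\ii h_\ell,J_{j\ell}w\rangle=2^{\ell-j+1}\langle\ii u_j,w\rangle .
\end{equation}
With $\omega=z/|z|$ we can also write $D\sigma(z)w=\frac32\omega w-\frac12\omega^3\bar w$. Hence
\[
\|D\sigma(z')-D\sigma(z)\|\le\min\{4,\ 6|z'-z|/|z|\}\le5\sqrt{|z'-z|/|z|},
\]
and integration along a segment gives
\begin{equation}\label{eq:rem}
|\sigma(z+w)-\sigma(z)-D\sigma(z)w|\le4|w|^{3/2}|z|^{-1/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:exact}}

Matrices with orthonormal rows map standard Gaussians to standard Gaussians. So does $\sigma$, because doubling a uniform phase leaves it uniform.

In every network, $h_\ell$ has frequency $2^\ell$, so $f_\ell$ has frequencies $\pm2^\ell$. Distinct frequencies are orthogonal, which gives the claims about the $f_\ell$. Moreover, for \emph{any} network $\hat\theta$, the function $\langle v,\hat h_{\ell-1}\rangle^2$ has only the frequencies $0$ and $\pm2^\ell$. Therefore
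\begin{equation}\label{eq:select}
\E[y\langle v,\hat h_{\ell-1}\rangle^2]=\E[f_\ell\langle v,\hat h_{\ell-1}\rangle^2].
\end{equation}
Now take $\hat\theta=\theta$ and put $t=W_\ell v$. The component of $h_{\ell-1}$ in $\ker W_\ell$ is centered and independent of $u_\ell$, and $\E f_\ell=0$, so this component contributes nothing. Keeping the terms of total frequency zero,
\[
\langle v,C_\ell v\rangle=\E\big[\re F_\ell\,(\re t^\dagger u_\ell)^2\big]
=\tfrac14\re\E\Big[F_\ell\Big(\sum_qt_q\bar u_{\ell q}\Big)^2\Big].
\]
The coordinates of $u_\ell$ have independent uniform phases. So $\E[\sigma(u_{\ell p})\bar u_{\ell q}\bar u_{\ell q'}]$ vanishes unless $p=q=q'$, in which case it equals $\E|u_{\ell p}|^3=3\sqrt\pi/4$. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

Let $a$ be uniform on the sphere. For $r\ge2$, the vector $(|a_p|^2)_p$ is uniform on the simplex. Thus $\PP(|a^\top v|\le t)\le rt^2$ for any unit vector $v$, a bound that is trivial for $r=1$. Also, for $p\ne q$, the difference $|a_p|^2-|a_q|^2$ has density $\frac{r-1}2(1-|s|)^{r-2}\le r/2$ on $[-1,1]$. Hence $\PP\big(\big||a_p|-|a_q|\big|\le\gamma\big)\le2r\gamma$, and (R1) fails with probability at most $2Lr^3\gamma$.

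Fix $j\le\ell$ and an elementary perturbation $w$, and write $u=u_j$. The quantity $\langle\ii u,w\rangle$ equals $2\im(\omega\bar u_pu_q)$ or $\im(\bar u_p\zeta)$. The norm and direction of $u$ are independent, and $\E\|u\|^4=r(r+1)$. It follows that $\E[\langle\ii u,w\rangle^2/\|u\|^2]$ equals $2/(r+1)$ in the first case and $1/(2r)$ in the second. By \eqref{eq:phase} and Cauchy--Schwarz,
\[
\E\|J_{j\ell}w\|^2\ge\frac{4^{\ell-j+1}}{2r}.
\]
So the Hermitian matrix $\E[(J_{j\ell}w)(J_{j\ell}w)^\dagger]$ has an eigenvalue at least $4^{\ell-j}/r^2$. Its unit eigenvector $v$ does not depend on the readouts, and $\|a_\ell^\top J_{j\ell}w\|_2\ge2^{\ell-j}|a_\ell^\top v|/r$. Consequently
\[
\PP\big(\|a_\ell^\top J_{j\ell}w\|_2\le2\gamma\,2^{\ell-j}\big)\le4r^3\gamma^2 .
\]
By \eqref{eq:phase}, $2^{j-\ell}\|a_\ell^\top J_{j\ell}w\|_2$ is a $3$-Lipschitz function of $\omega$. It therefore suffices to exclude the last event on a $\gamma/3$-net of the circle, of size at most $11/\gamma$. There are at most $11L^2r^2/\gamma$ events in all, so (R2) fails with probability at most $44L^2r^5\gamma$. \qed

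\section{Local geometry at arbitrary depth}

For a network $\theta$ of depth $\ell\le L$ and any direction $V=(V_j,b_j)_{j\le\ell}$, the directional derivatives are
\[
\dot h_m[V]=\sum_{j\le m}J_{jm}V_jh_{j-1},\qquad
\dot F_m[V]=b_m^\top h_m+a_m^\top\dot h_m[V],\qquad
\dot f_\theta[V]=\sum_{m\le\ell}\re\dot F_m[V].
\]
Like $F_m$, the function $\dot F_m[V]$ has frequency $2^m$. We write $f_\theta$ for the output of $\theta$.

\begin{lemma}[Taylor expansion]\label{lem:taylor}
Let $\theta,\theta'$ be networks of depth $\ell$, with $\|a_j\|\le2$ for all $j$ and $\rho=|\theta'-\theta|_\ell\le1$. Let $\bar V$ be the orthogonal projection of $\theta'-\theta$ onto the tangent space at $\theta$. For all $m\le\ell$ and all directions $V$:
\begin{enumerate}
\item[(i)] $\|h_m'-h_m\|\le2\sqrt L\rho\|x\|$, \ $\|f_{\theta'}-f_\theta\|_2\le\Lambda\rho$, \ and \ $\|\dot f_\theta[V]\|_2\le\Lambda|V|_\ell$.
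\item[(ii)] $|\bar V-(\theta'-\theta)|_\ell\le\rho^2/2$.
\item[(iii)] $\|h_m'-h_m-\dot h_m[\bar V]\|_2\le\Lambda\rho^{3/2}$ \ and \ $\|f_{\theta'}-f_\theta-\dot f_\theta[\bar V]\|_2\le\Lambda\rho^{3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:phase} and Cauchy--Schwarz, every direction $V$ satisfies
\begin{equation}\label{eq:lin}
\|\dot h_m[V]\|\le2\sqrt L\,|V|_\ell\|x\|,\qquad|\dot f_\theta[V]|\le5L^{3/2}|V|_\ell\|x\|.
\end{equation}
Now take $V=\theta'-\theta$ and put $\delta_m=h_m'-h_m$. We have $u_m'-u_m=V_mh_{m-1}+W_m'\delta_{m-1}$ and $\|\delta_m\|\le2\|u'_m-u_m\|$. By induction,
\begin{equation}\label{eq:diff}
\tfrac12\|\delta_m\|\le\|u_m'-u_m\|\le\sum_{j\le m}2^{m-j}\|V_j\|_F\|x\|\le\sqrt L\,2^{m-\ell}\rho\|x\|.
\end{equation}
These bounds give (i).

The tangent projection subtracts $\frac12(V_jW_j^\dagger+W_jV_j^\dagger)W_j$ from $V_j$. Both $W_j$ and $W_j+V_j$ have orthonormal rows, so this matrix equals $-\frac12V_jV_j^\dagger W_j$. Its Frobenius norm is at most $\frac12\|V_j\|_F^2$, which gives (ii).

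For (iii), let $R_m=\delta_m-\dot h_m[V]$, so that $R_0=0$. Then
\[
R_m=D\sigma(u_m)[W_mR_{m-1}+V_m\delta_{m-1}]+\big(\sigma(u_m')-\sigma(u_m)-D\sigma(u_m)[u_m'-u_m]\big).
\]
Using \eqref{eq:rem}, \eqref{eq:diff} and $\|V_m\|_F\le2^{m-\ell}\rho$, we obtain
\[
2^{\ell-m}\|R_m\|\le2^{\ell-m+1}\|R_{m-1}\|+2\sqrt L\rho^2\|x\|+4L^{3/4}\rho^{3/2}\|x\|^{3/2}\max_p|u_{mp}|^{-1/2}.
\]
A standard complex Gaussian $z$ has $\E|z|^{-3/2}<\infty$. H\"older's inequality thus gives
\[
\E\Big[\|x\|^3\sum_p|u_{mp}|^{-1}\Big]\le r\,(\E\|x\|^9)^{1/3}(\E|z|^{-3/2})^{2/3}\le Cd^{5/2}.
\]
Summing the recursion yields $\|R_m\|_2\le CL^2d^2\rho^{3/2}$. Furthermore,
\[
f_{\theta'}-f_\theta-\dot f_\theta[V]=\sum_m\re(a_m^\top R_m+b_m^\top\delta_m),
\]
which has norm at most $CL^3d^2\rho^{3/2}$. By (ii) and \eqref{eq:lin}, replacing $V$ by $\bar V$ adds at most $CL^{3/2}\sqrt d\,\rho^2$ to these bounds.
\end{proof}

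Call $\theta\in\cO_\ell$ \emph{aligned} with $\hat\theta$ if every matrix $\hat W_jW_j^\dagger$ has a real diagonal.

\begin{lemma}[Alignment]\label{lem:align}
\begin{enumerate}
\item[(i)] Let $\hat W$ and $W$ have orthonormal rows, with $t=\|\hat W-W\|_F\le1$. There is a diagonal unitary $D$ such that $\hat W(DW)^\dagger$ has a real diagonal, $\|\hat W-DW\|_F\le t$, and $\|D-I\|_F\le t$.
\item[(ii)] If $\rho=\dist_\ell(\hat\theta)\le1/L$, some aligned representative lies within $4L\rho$ of $\hat\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z=(\hat WW^\dagger)_{pp}$. The squared distance between the two $p$th rows is $2-2\re z\le1$, so $\re z>0$, and also $|z|\le1$. Put $D_{pp}=z/|z|$. The new squared distance is $2-2|z|$, and $|D_{pp}-1|^2=2-2\re z/|z|$. Both are at most $2-2\re z$. Sum over $p$.

(ii) Start from a nearest representative and $D_0=I$. For $j=1,\dots,\ell$, apply (i) to $\hat W_j$ and $W_j\bar D_{j-1}^2$. Call their distance $t_j$ and the resulting matrix $D_j$. With $t_0=0$ we have $t_j\le\|\hat W_j-W_j\|_F+2t_{j-1}$. By induction, $2^{\ell-j}t_j\le\sqrt L\rho\le1$, so (i) applies at every step.

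The representative $(D_jW_j\bar D_{j-1}^2,\ \bar D_j^2a_j)_j$ is aligned. Its weights contribute at most $L\rho$ to the distance. Its $j$th readout has moved by at most $2t_j$, so the readouts contribute at most $\rho+2L\rho$.
\end{proof}

\begin{lemma}[Orthogonality of errors]\label{lem:orth}
Let the teacher be $\gamma$-regular, let $\theta\in\cO_\ell$ be aligned with $\hat\theta$, and let $\bar V$ be the projection of $\hat\theta-\theta$ onto the tangent space at $\theta$. Then
\[
\E\big[\dot h_\ell[\bar V]\,\big|\,h_\ell\big]=0,\qquad\|\dot f_\theta[\bar V]\|_2\ge\tfrac\gamma2|\bar V|_\ell .
\]
\end{lemma}

\begin{proof}
Write $\bar V=(\bar V_j,b_j)_j$. The matrix
\[
\Delta_j=\bar V_jW_j^\dagger=\tfrac12(\hat W_jW_j^\dagger-W_j\hat W_j^\dagger)
\]
is skew-Hermitian, and its diagonal is zero by alignment. For $j\ge2$ we have $\bar V_jh_{j-1}=\Delta_ju_j$. For $j=1$ there is an extra term $Bx$, where $B=\bar V_1(I-W_1^\dagger W_1)$, and $Bx$ is independent of $u_1$. Thus
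\[
\bar V_jh_{j-1}=\sum_w\alpha_ww,\qquad\sum_w\alpha_w^2\ge\tfrac12\|\bar V_j\|_F^2 .
\]
The sum contains one elementary perturbation for each pair $p<q$, with $\alpha_w=|\Delta_{j,pq}|$. For $j=1$ it also contains one for each $p$, with $\alpha_w$ the norm of row $p$ of $B$.

Multiply the coordinates of $u_j$ by signs $s_1,\dots,s_r$, keeping $Bx$ fixed if $j=1$. This preserves the distribution. Since $\sigma$ is even, it fixes $h_j$ and changes $J_{jm}$ to $J_{jm}\operatorname{diag}(s)$. So it multiplies $J_{jm}w$ by $s_ps_q$ or by $s_p$, according to the type of $w$. These are distinct nontrivial characters of the group of signs.

Averaging over the signs shows that $\E[J_{jm}w\mid h_j]=0$, which proves the first claim. It also shows that the terms $a_m^\top J_{jm}w$ from layer $j$ are orthogonal to each other and to every function of $h_j$. Such functions include $b_m^\top h_m$ and all the terms from later layers. Hence $\|\dot F_m[\bar V]\|_2^2\ge\|b_m\|^2$ for every $m$, and by (R2),
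\[
\|\dot F_\ell[\bar V]\|_2^2\ge\|b_\ell\|^2+\frac{\gamma^2}2\sum_{j\le\ell}4^{\ell-j}\|\bar V_j\|_F^2 .
\]
Finally, orthogonality of frequencies gives $\|\dot f_\theta[\bar V]\|_2^2=\frac12\sum_m\|\dot F_m[\bar V]\|_2^2$.
\end{proof}

From now on, set
\[
\rho_*=\gamma^2\Lambda^{-3},\qquad A=\Lambda^2/\gamma,\qquad\kappa=\gamma^2/(64\Lambda^2).
\]

\begin{lemma}[Growth of the loss]\label{lem:growth}
If the teacher is $\gamma$-regular and $\dist_\ell(\hat\theta)\le\rho_*$, then $\|\hat f-f_{\le\ell}\|_2\ge\frac\gamma4\dist_\ell(\hat\theta)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:align} gives an aligned representative at a distance $\rho$ with $\dist_\ell(\hat\theta)\le\rho\le4L\rho_*$. In particular, $\rho\le\frac12$ and $\Lambda\sqrt\rho\le\gamma/8$. By Lemmas~\ref{lem:taylor} and~\ref{lem:orth},
\[
\|\hat f-f_{\le\ell}\|_2\ge\tfrac\gamma2(\rho-\rho^2/2)-\Lambda\rho^{3/2}\ge\tfrac\gamma4\rho.\qedhere
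\]
\end{proof}

\section{Analysis of the algorithm}

The teacher is $\gamma$-regular throughout this appendix. The empty network has distance zero.

\begin{lemma}[Filter step]\label{lem:filter}
Extend a network $\hat\theta$ of depth $\ell-1$ by a $\tau$-accurate filter step.
\begin{enumerate}
\item[(i)] Suppose $\hat\theta$ has an aligned representative at distance $\rho$, and $A(\tau+\rho^{3/2})\le1$. Then the extension has one at distance at most $2\rho+A(\tau+\rho^{3/2})$.
\item[(ii)] Suppose $\dist_{\ell-1}(\hat\theta)\le s$, $\tau\le s$ and $13ALs\le\rho_*$. Then the extension has $\dist_\ell\le\rho_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Extend the representative to depth $\ell$ with $a_\ell$ positive and decreasing. Write $h=h_{\ell-1}$ and $\hat h_{\ell-1}-h=\delta=\dot h+R$, where $\dot h=\dot h_{\ell-1}[\bar V]$. By Lemma~\ref{lem:taylor}, $\|R\|_2\le\Lambda\rho^{3/2}$. For a unit vector $v$, \eqref{eq:select} gives
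\[
\E[y\langle v,\hat h_{\ell-1}\rangle^2]-\langle v,C_\ell v\rangle
=2\E[f_\ell\langle v,h\rangle\langle v,\dot h\rangle]+2\E[f_\ell\langle v,h\rangle\langle v,R\rangle]+\E[f_\ell\langle v,\delta\rangle^2].
\]
The first term vanishes by Lemma~\ref{lem:orth}, because $f_\ell$ is a function of $h$. Both $f_\ell$ and $\langle v,h\rangle$ have law $\mathcal N(0,\frac12)$, so the second term has size at most $2\Lambda\rho^{3/2}$. The third has size at most $CLd\rho^2$ by Lemma~\ref{lem:taylor}(i). Therefore
\[
\|\hat C-C_\ell\|\le\beta:=2d\tau+3\Lambda\rho^{3/2},\qquad 60\sqrt r\,\beta/\gamma\le A(\tau+\rho^{3/2})\le1 .
\]
By Proposition~\ref{prop:exact} and (R1), each of the top $r$ eigenvalues of $C_\ell$ is simple and at distance at least $c_\sigma\gamma$ from the rest of the spectrum. Weyl's inequality gives $|\hat a_{\ell p}-a_{\ell p}|\le4\beta$.

We use the following form of the Davis--Kahan theorem \cite[Corollary~1]{yws}. If a simple eigenvalue of a real symmetric matrix has gap $\Delta$, a symmetric perturbation of norm $\beta$ moves the corresponding unit eigenvector by at most $2^{3/2}\beta/\Delta$, up to sign. Changing the signs of rows of $W_\ell$ is a symmetry that fixes $a_\ell$. So we may assume $\|v_p-W_\ell^\dagger e_p\|\le9\beta/\gamma$ for all $p$. Passing to a nearest matrix with orthonormal rows at most doubles the error, which gives $\|\hat W_\ell-W_\ell\|_F\le18\sqrt r\beta/\gamma$.

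Now align layer $\ell$ by Lemma~\ref{lem:align}(i). This moves $a_\ell$ by at most $36\sqrt r\beta/\gamma$, so the new layer contributes at most $60\sqrt r\beta/\gamma$ to the distance. The old layers contribute at most $2\rho$ in the norm $|\cdot|_\ell$.

(ii) By Lemma~\ref{lem:align}(ii), part (i) applies with $\rho\le4Ls$. The resulting distance is at most $8Ls+5ALs\le13ALs$.
\end{proof}

\begin{lemma}[Correction step]\label{lem:gd}
If $\rho=\dist_\ell(\hat\theta)\le\rho_*$, one $\tau$-accurate correction step with $\eta=\Lambda^{-2}$ produces a network with $\dist_\ell\le(1-\kappa)\rho+\tau$.
\end{lemma}

\begin{proof}
Let $\theta$ be a nearest representative and put $E=\|\hat f-f_{\le\ell}\|_2$. Then $E\ge\gamma\rho/4$ by Lemma~\ref{lem:growth}. The noise and the layers above $\ell$ are orthogonal to $\dot f_{\hat\theta}[V]$. So for tangent $V$,
\[
\langle G,V\rangle_\ell=\E\big[(\hat f-f_{\le\ell})\,\dot f_{\hat\theta}[V]\big],
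\]
where $\langle\cdot,\cdot\rangle_\ell$ is the inner product of \eqref{eq:norm}. In particular, $|G|_\ell\le\Lambda E$.

Apply Lemma~\ref{lem:taylor} at the base point $\hat\theta$, with $\bar V$ the tangent projection of $\theta-\hat\theta$. Since $\Lambda\rho^{3/2}\le\gamma\rho/16\le E/4$,
\[
\langle G,\hat\theta-\theta\rangle_\ell=-\langle G,\bar V\rangle_\ell\ge E^2-E\Lambda\rho^{3/2}\ge\tfrac34E^2 .
\]
It follows that
\[
|\hat\theta-\eta G-\theta|_\ell^2\le\rho^2-\tfrac32\eta E^2+\eta^2\Lambda^2E^2=\rho^2-\tfrac12\eta E^2\le(1-2\kappa)\rho^2 .
\]
The tangent space has dimension at most $4Ld^2$, so $\eta|\hat G-G|_\ell\le\tau$.

It remains to check that $\polar$ does not increase the distance to $\theta$; we follow \cite{stiefel}. A tangent step produces $Y=\hat W_j-X$ with $YY^\dagger=I+XX^\dagger\succeq I$. Hence $\polar(Y)$ is the Frobenius projection of $Y$ onto the operator-norm unit ball. That ball is convex and contains $W_j$, so $\|\polar(Y)-W_j\|_F\le\|Y-W_j\|_F$.
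\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Corrected stages.}
Put $s=2\tau/\kappa$. The choice of $\tau$ gives $13ALs=1664L\Lambda^4\tau/\gamma^3\le\rho_*$. We show that $\dist_\ell\le s$ at the end of every stage $\ell\le k$. If this holds at stage $\ell-1$, Lemma~\ref{lem:filter}(ii) gives $\dist_\ell\le\rho_*$ after the filter step. Since $\tau\le\kappa\rho_*$, Lemma~\ref{lem:gd} keeps all the iterates within $\rho_*$. After $T$ steps the distance is at most $e^{-\kappa T}\rho_*+\tau/\kappa\le s$.

\paragraph{Forward stages.}
By Lemma~\ref{lem:align}, at stage $k$ there is an aligned representative at distance $\rho_k\le4Ls$. Thus $\rho_k+A\tau\le\Lambda^3\tau/(2\gamma^2)$. We claim that at each stage $\ell\ge k$ there is one at a distance $\rho_\ell$ satisfying
\begin{equation}\label{eq:forward}
\rho_\ell+A\tau\le(2+1/L)^{\ell-k}(\rho_k+A\tau)\le2^{\ell-k}\Lambda^3\tau/\gamma^2\le\varepsilon\gamma^3\Lambda^{-5}.
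\end{equation}
The last two inequalities follow from $(1+\frac1{2L})^L\le2$ and the choice of $\tau$. If \eqref{eq:forward} holds at stage $\ell-1$, then $A\sqrt{\rho_{\ell-1}}\le1/L$ and Lemma~\ref{lem:filter}(i) applies. It gives $\rho_\ell\le(2+1/L)\rho_{\ell-1}+A\tau$, which proves the claim.

In particular, $\rho_L\le\varepsilon/\Lambda$. The bounds on the parameters follow from \eqref{eq:norm}, and the bound on $\hat f$ from Lemma~\ref{lem:taylor}(i).

\paragraph{Samples and time.}
There are at most $L(T+1)$ steps, and each estimates at most $4Ld^2$ numbers. Each number is the mean of $y\langle v,\hat h\rangle\langle v',\hat h\rangle$ or of $(\hat f-y)\dot f_{\hat\theta}[V]$, with $v,v',V$ of unit norm. As long as the previous estimates were accurate, all readouts have norm at most $2$. These variables then have conditional second moments at most $\poly(d,L)$, by \eqref{eq:phase} and \eqref{eq:lin}.

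Chebyshev's inequality and a union bound show that batches of size $\poly(d,L)\,T/(\delta\tau^2)$ suffice. The number $T$ is polynomial, and $\tau^{-2}=4^{L-k}\Lambda^{16}\varepsilon^{-2}\gamma^{-10}$. Each sample and each step costs $\poly(d,L)$ operations. \qed

\section{The depth horizon}

In this appendix only the teacher's first layer varies. We write $f_W$ and $\cR_W$ for the target and the excess risk when that layer is $W$.

Given $W$, let $Y$ be a standard complex Gaussian $r\times d$ matrix multiplied on the right by $I-W^\dagger W$. For $0<t\le1$, set
\begin{equation}\label{eq:rot}
Z=(YY^\dagger)^{-1/2}Y,\qquad W'=\cos t\;W+\sin t\;Z .
\end{equation}
The rows of $W$ and $Z$ together form an orthonormal family. Hence $\|W'-W\|_F\le\sqrt r\,t$. Also $W'=WU$, where the unitary $U$ rotates $r$ orthogonal complex planes by the angle $t$, so that $\|U-I\|\le t$.

\begin{lemma}[A fixed bottleneck loses the deep layers]\label{lem:smooth}
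For every $W$ and every bottleneck $g$ of complexity $N$ that does not depend on $Z$,
\[
\E_Z\,\cR_{W'}(g)\ge\tfrac12\big[L-\log_2(N/t)-C\log(dL)\big].
\]
\end{lemma}

\begin{proof}
Let $\beta\in(0,1)$, to be chosen below, and put $s=\beta/N$. Let $F=F_\ell$ be the $\ell$th complex readout of the teacher with first layer $W'$. Then $F(x)=\Phi(W'x)$, where $\Phi$ has frequency $2^\ell$ and $|\Phi(u)|\le\|u\|$.

\emph{Step 1: directions that $g$ does not see.}
On a cell $Q$, the kernel of the linear part of $g$ meets $\ker W$ in a real subspace of dimension at least $4r$. Choose $v_1,\dots,v_{2r}$ in this subspace, orthonormal for the complex inner product. This is possible because each chosen vector imposes two real constraints on the later ones. Let $E_Q$ be their real span and $P_Q$ the real orthogonal projection onto it.

The vectors $Yv_1,\dots,Yv_{2r}$ are independent standard Gaussians in $\C^r$, so they form a real $2r\times2r$ Gaussian matrix. Its least singular value is at least $(2r)^{-1/2}$ times the least distance from a column to the span of the others. It is therefore at least $2\sqrt\beta$, except with probability $Cr^{3/2}\sqrt\beta$. By Markov's inequality, $\|Y\|_F\le\beta^{-1/2}$ except with probability $d\sqrt\beta$.

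For $v\in E_Q$ we have $\|W'v\|=\sin t\,\|Zv\|\ge\frac t2\|Yv\|/\|Y\|_F$. Call $Q$ \emph{good} if
\[
\|W'v\|\ge\beta t\|v\|\qquad\text{for all }v\in E_Q .
\]
We have shown that each cell is good except with probability $Cd^{3/2}\sqrt\beta$ over $Z$.

\emph{Step 2: resampling along these directions.}
Let $\zeta$ be an independent standard Gaussian in $\C^d$, and put
\[
x'_Q=(I-P_Q)x+\sqrt{1-s^2}\,P_Qx+sP_Q\zeta .
\]
For each fixed $Q$, the pair $(x,x'_Q)$ is exchangeable, and $g(x)=g(x'_Q)$ when both points lie in $Q$. By antisymmetry,
\[
\E\big[\varphi(g(x))\,(F(x)-F(x'_Q))\,\mathbf 1\{x,x'_Q\in Q\}\big]=0
\]
for every bounded $\varphi$. Let $x'=x'_{Q(x)}$, where $Q(x)$ is the cell of $x$, and let $\mathcal X$ be the event $x'\notin Q(x)$. Summing over the cells and applying H\"older's inequality gives
\begin{align}
\|\E[F\mid g]\|_2&\le\|\E[F(x')\mid x]\|_2+\|(F(x)-F(x'))\mathbf 1_{\mathcal X}\|_2\notag\\
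&\le\|\E[F(x')\mid x]\|_2+C\sqrt d\;\PP(\mathcal X)^{1/4}.\label{eq:resample}
\end{align}

A line contains at most $N$ points at which the cell changes. So, for $\lambda>0$, all $4d$ points $x\pm\lambda e$, with $e$ a real coordinate vector, lie in $Q(x)$ except with probability $CdN\lambda$. In that case $Q(x)$ contains the ball of radius $\lambda/\sqrt{2d}$ around $x$, by convexity. Since $\E\|x'-x\|\le Cs\sqrt d$, we get $\PP(\mathcal X)\le Cd(N\lambda+s/\lambda)$. The choice $\lambda=\sqrt{s/N}$ gives
\[
\PP(\mathcal X)\le Cd\sqrt\beta .
\]

\emph{Step 3: the resampling removes high frequencies.}
Put $\varrho=s\beta t$ and $\Phi_\varrho(w)=\E\,\Phi(w+\varrho\zeta')$, where $\zeta'$ is standard Gaussian in $\C^r$. The function $\Phi_\varrho$ is smooth and has frequency $2^\ell$. Gaussian integration by parts and Cauchy--Schwarz give
\[
2^\ell|\Phi_\varrho(w)|=|D\Phi_\varrho(w)[\ii w]|
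=\frac2\varrho\big|\E[\Phi(w+\varrho\zeta')\langle\zeta',\ii w\rangle]\big|
\le\frac{\sqrt2}\varrho\big(\|w\|^2+r\varrho^2\big).
\]
Suppose $Q(x)$ is good. Given $x$, the vector $W'x'$ is Gaussian, and its real covariance dominates that of $\varrho\zeta'$. So it has the law of $w+\varrho\zeta'$ for some $w$ independent of $\zeta'$. Moreover,
\[
\E[\|w\|^2\mid x]+r\varrho^2=\E[\|W'x'\|^2\mid x]\le\|x\|^2+r .
\]
Hence $|\E[F(x')\mid x]|\le\sqrt2(\|x\|^2+r)/(2^\ell\varrho)$. On the other cells we use the bound $(\|x\|^2+r)^{1/2}$. Inserting these estimates in \eqref{eq:resample} and averaging over $Z$,
\[
\big(\E_Z\|\E[F_\ell\mid g]\|_2^2\big)^{1/2}\le Cd^2\Big(\beta^{1/8}+\frac{N}{2^\ell t\beta^2}\Big).
\]

\emph{Step 4: summing over the layers.}
Since $dL\ge3$, we can choose $\beta=(dL)^{-C'}$ and $\ell_0=\lceil\log_2(N/t)+C''\log(dL)\rceil$, with absolute constants $C',C''$, so that the last bound is at most $L^{-3/2}$ for all $\ell>\ell_0$. If $\ell_0\ge L$, the lemma is trivial. Otherwise the triangle inequality gives
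\[
\E_Z\|\E[f_{W'}\mid g]\|_2^2\le\big(\sqrt{\ell_0/2}+L^{-1/2}\big)^2\le\ell_0/2+3 .
\]
The lemma follows from $\cR_{W'}(g)=L/2-\|\E[f_{W'}\mid g]\|_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Proof of part (i).}
Let $\psi(x)\in\R^M$ list the orthonormal Hermite polynomials of degree at most two in the real coordinates of $x$, so that $M\le Cd^2$. The two moments are linear functions of $S=\frac1n\sum_\mu y_\mu\psi(x_\mu)$.

Fix $W$ and $W'=WU$ as in \eqref{eq:rot}. If $(x_\mu,y_\mu)_\mu$ is a sample for $W$, then $(U^\dagger x_\mu,y_\mu)_\mu$ is a sample for $W'$. We have $\psi(U^\dagger x)=O\psi(x)$ for an orthogonal matrix $O$. It acts on each degree as a tensor power of the rotation, so $\|O-I\|\le2t$. Thus the statistic under $W'$ has the law of $OS$.

Conditionally on the inputs, the label noise makes $S$ exactly Gaussian:
\[
S\sim\mathcal N(m,\Gamma/n),\qquad m=\frac1n\sum_\mu f_W(x_\mu)\psi(x_\mu),\qquad\Gamma=\frac1n\sum_\mu\psi(x_\mu)\psi(x_\mu)^\top .
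\]
Since $\E\|\Gamma-I\|_F^2\le\E\|\psi\|^4/n\le Cd^4/n$, we have $\|\Gamma-I\|\le\frac12$ except with probability $Cd^4/n$. On this event, $\|m\|^2\le\frac3{2n}\sum_\mu f_W(x_\mu)^2$. By the formula for the relative entropy of two Gaussians, the divergence between the conditional laws of $S$ and $OS$ is at most
\[
C\big(n\|m-Om\|^2+\|\Gamma-O\Gamma O^\top\|_F^2\big)\le Ct^2(n\|m\|^2+M).
\]
By Pinsker's and Jensen's inequalities, the total variation distance between the laws of $S$ and $OS$ is at most
\[
Ct(\sqrt{nL}+d)+Cd^4/n .
\]
This is at most $1/L$ if $n\ge C'd^4L$ and $t=1/(C'L^{3/2}\sqrt n)$, for a large absolute constant $C'$.

Now let $W$ be uniform. Then $W'$ is also uniform, and we take it as the teacher's first layer. Since $0\le\cR_{W'}\le L/2$, giving the rule the statistic generated under $W$ changes its expected excess risk by at most $\frac12$. After this change, $g$ is independent of $Z$ given $W$, and Lemma~\ref{lem:smooth} gives the result. \qed

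\paragraph{Proof of part (ii).}
Suppose two teachers differ only in their $j$th weight matrices $W_j$ and $W_j'$. Since $h_{j-1}$ is standard Gaussian and $\sigma$ is $2$-Lipschitz,
\[
\|F_\ell-F'_\ell\|_2\le2^{\ell-j+1}\|W_j-W_j'\|_F\qquad(\ell\ge j).
\]
This difference has frequency $2^\ell$, and $\|\Pi_{-\nu}\psi\|_2=\|\Pi_\nu\psi\|_2$ for real $\psi$. So every query of bandwidth at most $K$ satisfies
\begin{equation}\label{eq:blind}
|\E[(f-f')\psi]|\le\sum_{\ell\ge j}\|F_\ell-F'_\ell\|_2\,K2^{-\ell}\le2^{1-j}LK\,\|W_j-W_j'\|_F .
\end{equation}
Fix $W$, take $t=\tau/(LK\sqrt r)$, and answer each query by $\E[f_W\psi]$. By \eqref{eq:blind}, these answers are admissible for every $W'$ of the form \eqref{eq:rot}. The resulting $g$ does not depend on $Z$. Lemma~\ref{lem:smooth} gives the claimed bound on average over $Z$, and hence for some $Z$. \qed

\section{Every layer must be corrected}

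We first show that Lemma~\ref{lem:growth} holds globally: a network with small error must be close to the teacher in the norm \eqref{eq:norm}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let the teacher be $\gamma$-regular. Any network $\hat\theta$ of depth $L$ with $\varepsilon:=\|\hat f-f\|_2\le\gamma^4\Lambda^{-6}$ satisfies $\dist_L(\hat\theta)\le4\varepsilon/\gamma$.
\end{lemma}

\begin{proof}
The substitutions \eqref{eq:sym} form a group of isometries of $|\cdot|_\ell$ that preserve $\cO_\ell$. We may therefore assume that every $\hat a_\ell$ is nonnegative and decreasing. By orthogonality of frequencies, both $\|\hat f_\ell-f_\ell\|_2$ and $\|\hat f_{\le\ell}-f_{\le\ell}\|_2$ are at most $\varepsilon$.

Put $s=4\varepsilon/\gamma$, so that $13ALs\le\rho_*$. Assume that the first $\ell-1$ layers of $\hat\theta$ have $\dist_{\ell-1}\le s$, which is trivial for $\ell=1$. Consider
\[
\hat C=\E[\hat f_\ell\,\hat h_{\ell-1}\otimes\hat h_{\ell-1}].
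\]
By \eqref{eq:select} and Cauchy--Schwarz, $\hat C$ is an $\varepsilon$-accurate estimate of $\E[y\,\hat h_{\ell-1}\otimes\hat h_{\ell-1}]$. By Proposition~\ref{prop:exact} applied to $\hat\theta$, the layer $(\hat W_\ell,\hat a_\ell)$ is a valid output of the filter step on $\hat C$. Lemma~\ref{lem:filter}(ii) thus gives $\dist_\ell\le\rho_*$, and Lemma~\ref{lem:growth} improves this to $\dist_\ell\le s$. The lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}

Put $t=2^{j-L-1}$. Let $W_j=I_r$, or $W_1=[\,I_r\ \ 0\,]$ if $j=1$. Obtain $W_j'$ by applying a real rotation of angle $t$ to the first two rows, so that $\|W_j-W_j'\|_F\le\sqrt2\,t$. Fix the other weights arbitrarily. By Proposition~\ref{prop:generic}, some common choice of readouts makes both teachers $\gamma$-regular.

By \eqref{eq:blind}, the expectations of any allowed query under the two teachers differ by at most $\sqrt2LK2^{-L}\le\tau$. The exact answers for the first teacher are therefore admissible for both, and $\hat W_j$ has the same law in both cases.

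Suppose one matrix $\hat W_j$ could be completed to a network of error at most $\gamma^4\Lambda^{-6}$ for each of the two teachers. By Lemma~\ref{lem:rigid}, $\hat W_j$ would lie within
\[
2^{j-L}\cdot4\gamma^3\Lambda^{-6}<t/4
\]
of the $j$th weight matrix of some representative of each teacher. The substitutions \eqref{eq:sym} only permute the moduli of the entries of a weight matrix. For the first teacher, all these moduli lie in $\{0,1\}$. For the second, one of them equals $\sin t\in[t/2,1/2]$, which is at distance at least $t/2$ from $\{0,1\}$. This is a contradiction.

Every $\hat W_j$ thus fails for at least one of the two teachers, so the learner fails for one of them with probability at least $\frac12$. \qed

\end{document}
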